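\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\BIAS}{\mathrm{BIAS}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Peaks over threshold is the optimal way of selecting extremes for maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extreme value analysis starts by selecting observations: block maxima (BM), the $r$ largest values of each block, peaks over a threshold (POT), or a combination of these. We determine which selection is best for maximum likelihood. We consider all schemes that read the sample from the top down and may discard observations on the way. The limit law of the maximum likelihood estimator depends on the scheme only through one monotone function. Our main result is that every scheme whose function differs from that of POT is strictly dominated: a POT estimator has the same asymptotic variance and a smaller asymptotic bias, for every extreme value index $\gamma>-1/2$ and every second order parameter $\rho<0$. This holds for the index, for extreme quantiles and for the endpoint, and the dominating threshold does not depend on $\rho$. In particular the BM estimator is asymptotically inadmissible, even in the range $\rho<-1$ where it is regarded as the better method. For mixing time series it is dominated by a declustered POT estimator. The proof rests on a new sharp inequality for M\"untz systems with a monotone weight.
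\end{abstract}

\noindent{\bf Key words}: asymptotic bias, block maxima method, censoring, extreme value index, maximum likelihood estimator, M\"untz system, peaks-over-threshold method.

\section{Introduction}

The Block Maxima (BM) method of Gumbel \cite{G58} and the Peaks-Over-Threshold (POT) method of Pickands \cite{P75} are the two standard ways of deciding which observations enter an extreme value analysis. There are many others. One may keep the $r$ largest values of each block (Weissman \cite{W78}, Smith \cite{S86}), censor the smallest maxima (Prescott and Walden \cite{PW83}), or use different thresholds on different parts of the record, as is done with historical floods. In each case the selected data are usually fitted by maximum likelihood. Which selection gives the best maximum likelihood estimator (MLE) is an old question, studied through variances by Cunnane \cite{C73}.

Variances alone cannot answer it, since any method can lower its variance by going deeper into the sample, at the price of a bias. This bias was computed for POT by Smith \cite{S87} and Drees, Ferreira and de Haan \cite{DFdH04}. For BM it was computed by Dombry and Ferreira \cite{DF19}, following the work of Ferreira and de Haan \cite{FdH15} on probability weighted moments. By plotting their formulas over a bounded range of the extreme value index $\gamma$, with second order parameter $\rho\in[-1,0]$, Dombry and Ferreira found that BM has the smaller variance, while POT has the smaller bias and the smaller optimal mean square error. B\"ucher and Zhou \cite{BZ21} added that for $\rho<-1$ the BM estimator can converge faster than the generalized Pareto fit. They concluded that there is no general winner, and described a comparison for time series as out of reach. More recent work treats the two largest values per block (B\"ucher and Haufs \cite{BH25}) and the cost of overlong blocks (Belzile and Davison \cite{BD26}).

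To our knowledge, however, the advantage of POT over BM has not been proved, and it has not been known whether some third selection beats both. We settle both questions. A \emph{selection scheme} is any rule that reads the sample in decreasing order and may, at any level, discard some of the observations not yet read, on the basis of what it has seen. All the methods above are of this form. We show that the limit law of the MLE depends on the scheme only through its \emph{profile}, the fraction of the sample still under observation at each level. We then show that POT is the unique optimal profile. For any other, there is a POT estimator with the same variance and a strictly smaller bias, for all $\gamma>-1/2$ and $\rho<0$. Its threshold does not involve $\rho$ and can be chosen from the data.

So there is a general winner. The faster rate of BM for $\rho<-1$ comes from the parametric family that is fitted, and disappears when the same family is fitted to the top order statistics. Serial dependence does not reverse the ranking: under a mixing condition and a second order condition on the block maxima themselves, a declustered POT estimator has smaller variance and smaller bias than the BM estimator.

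The limit theorem uses the counting process description of censored data \cite{ABGK93}. Our form of the information matrix is an instance of the hazard rate formula of Efron and Johnstone \cite{EJ90}, and we follow \cite{DF19} in proving concavity of the likelihood on a shrinking neighbourhood. The main new ingredient is Proposition~\ref{prop:ineq}, an inequality for orthogonal M\"untz polynomials with a monotone weight, which we prove by a variational argument using the classical theory of Chebyshev systems \cite{KS66}.

Our optimality statement is about likelihoods. It is not a minimax bound over all estimators in the sense of Drees \cite{D01}. It does not cover procedures that reweight or reuse observations, such as kernel estimators \cite{CDM85}, sliding blocks \cite{BS18b} or all block maxima \cite{OZ20}.

Section 2 introduces selection schemes and states the results. Section 3 draws the consequences for variances, biases and mean square errors. Section 4 contains the proofs. Explicit formulas are collected in Appendix A and bounds on derivatives in Appendix B.

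\section{Asymptotic behaviour of MLE under a selection scheme}

\subsection{Framework and notations}

Let $X_1,\dots,X_n$ be i.i.d.\ with distribution function $F$, and let $V=(-1/\log F)^{\leftarrow}$. The Generalized Extreme Value (GEV) distribution function with parameter $\theta=(\gamma,\mu,\sigma)$ is $e^{-z(\theta,x)}$, where
\[
z(\theta,x)=\Big(1+\gamma\frac{x-\mu}{\sigma}\Big)^{-1/\gamma},\qquad 1+\gamma\frac{x-\mu}{\sigma}>0 .
\]
Formulas are extended to $\gamma=0$ by continuity. We work under the conditions of \cite{DF19}.
\begin{itemize}
\item Second order condition: there are $\gamma_0>-1/2$, $\rho\le0$, a positive function $a$ and a function $A$ of constant sign tending to $0$, such that for $x>0$
\begin{equation}\label{eq:so}
\lim_{y\to\infty}\frac1{A(y)}\Big(\frac{V(yx)-V(y)}{a(y)}-\frac{x^{\gamma_0}-1}{\gamma_0}\Big)
=H_{\gamma_0,\rho}(x):=\int_1^x v^{\gamma_0-1}\int_1^v u^{\rho-1}\,du\,dv .
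\end{equation}
The function $|A|$ is then regularly varying with index $\rho$.
\item Growth condition: as $n\to\infty$,
\begin{equation}\label{eq:growth}
m=m_n\to\infty,\qquad k=n/m\to\infty,\qquad \sqrt k\,A(m)\to\lambda\in\mathbb R .
\end{equation}
\end{itemize}
We write
\[
a_m=a(m),\quad b_m=V(m),\quad \beta=-\rho,\quad \theta_0=(\gamma_0,0,1),\quad Q(t)=\frac{t^{-\gamma_0}-1}{\gamma_0}.
\]

Represent the sample as $X_i=V(1/E_i)$, with $E_i$ i.i.d.\ standard exponential. Reading the $X_i$ in decreasing order means reading the $E_i$ in increasing order. Let $\mathcal F_t$ be generated by the events $\{E_i\le v\}$, $i\le n$, $v\le t$, and possibly by a randomization independent of the sample. A \emph{selection scheme} is a family $\tau_1,\dots,\tau_n$ of positive $(\mathcal F_t)$-stopping times. It records
\[
\delta_i=1\{E_i\le\tau_i\},\qquad Z_i=V\big(1/(E_i\wedge\tau_i)\big).
\]
If $\delta_i=1$, then $X_i=Z_i$ is selected. Otherwise $X_i$ is only known to lie below $Z_i$. Under the working assumption that $F^m$ is GEV with parameter $\theta$, the log-likelihood of these data is, up to a constant,
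\begin{equation}\label{eq:lik}
L(\theta)=\sum_{i=1}^n\delta_i\big\{(1+\gamma)\log z(\theta,Z_i)-\log\sigma\big\}-\frac1m\sum_{i=1}^n z(\theta,Z_i).
\end{equation}
An MLE is a solution of $\nabla L(\theta)=0$ in the open set where all the $z(\theta,Z_i)$ are defined.

A \emph{profile} is a non-increasing right-continuous function $w:(0,\infty)\to[0,1]$, not identically zero, with $\int_0^\infty t^pw(t)\,dt<\infty$ for all $p\ge0$. Put
\[
t_i=m(E_i\wedge\tau_i),\qquad Y_n(t)=\frac1n\,\#\{i:t_i\ge t\}.
\]
Thus $Y_n(t)$ is the fraction of the sample still under observation at the level $V(m/t)$. A sequence of schemes \emph{has profile} $w$ if $Y_n(t)\to w(t)$ in probability for almost every $t$ and, for all $p\ge0$ and $\varepsilon>0$,
\begin{equation}\label{eq:tails}
\limsup_{n\to\infty}\ \bbE\int_0^\infty t^pY_n(t)\,dt<\infty,\qquad
\bbP\big[k^{-1-\varepsilon}\le t_i\le k^\varepsilon\text{ for all }i\big]\to1 .
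\end{equation}
In the following examples these conditions follow directly from R\'enyi's representation of exponential order statistics.
\begin{itemize}
\item \emph{Block maxima.} Take $k$ blocks of length $m$ and let $\tau_i$ be the smallest $E_j$ in the block of $i$. Then \eqref{eq:lik} is exactly the GEV log-likelihood of the $k$ maxima, and $w(t)=e^{-t}$.
\item \emph{The $r$ largest values per block.} Let $\tau_i$ be the $r$-th smallest $E_j$ in the block of $i$. Then $w(t)=e^{-t}\sum_{j<r}t^j/j!$.
\item \emph{Peaks over threshold.} Keep the $\lceil sk\rceil$ largest observations, so that $\tau_i=E_{\lceil sk\rceil:n}$ for all $i$. The profile is
\[
w_s:=1_{(0,s)} .
\]
\item \emph{Hybrid schemes.} Block maxima censored at $V(m/s)$ have profile $e^{-t}w_s(t)$. Using different schemes on different parts of the record gives a convex combination of their profiles.
\end{itemize}

\subsection{Main results}

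Define
\[
\phi(t)=\frac{d}{dt}\Big[t^{1+\gamma_0}\big(H_{\gamma_0,0}(1/t),\,1,\,Q(t)\big)^T\Big],\qquad
g(t)=\frac{d}{dt}\Big[t^{1+\gamma_0}H_{\gamma_0,\rho}(1/t)\Big],
\]
and, for a profile $w$,
\[
I_w=\int_0^\infty\phi\,\phi^T\,w\,dt,\qquad B_w=\int_0^\infty\phi\,g\,w\,dt .
\]

\begin{theorem}\label{theo1}
Assume \eqref{eq:so} and \eqref{eq:growth}, and consider schemes with profile $w$. There is $\delta>0$ such that, with probability tending to one, there is exactly one MLE $(\widehat\gamma,\widehat\mu,\widehat\sigma)$ for which
\[
\sqrt k\Big(\widehat\gamma-\gamma_0,\ \frac{\widehat\mu-b_m}{a_m},\ \frac{\widehat\sigma}{a_m}-1\Big)
\]
has norm at most $k^\delta$. It is a local maximizer of $L$, and this vector converges in distribution to $\cN(\lambda I_w^{-1}B_w,\,I_w^{-1})$.
\end{theorem}

For $w(t)=e^{-t}$ this is the limit law of \cite{DF19}. From now on ``the MLE'' is the solution given by Theorem~\ref{theo1}. We consider three targets, each with its normalized error $\Delta_n$.
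\begin{itemize}
\item The extreme value index, with $\Delta_n=\widehat\gamma-\gamma_0$.
\item An extreme quantile $V(mx_n)$, where $x_n\to\infty$ and $\log x_n=o(\sqrt k)$, with
\[
\Delta_n=\frac{\widehat\mu+\widehat\sigma\,(x_n^{\widehat\gamma}-1)/\widehat\gamma-V(mx_n)}{a_mH_{\gamma_0,0}(x_n)} .
\]
\item If $\gamma_0<0$, the endpoint $V(\infty)$, with the same formula and $x_n=\infty$.
\end{itemize}
The normalizations do not depend on the scheme. For $\rho<0$, and for the index also when $\rho=0$, Lemma~\ref{lem:formulas} gives
\begin{equation}\label{eq:limit}
\sqrt k\,\Delta_n\dto\cN\big(\lambda\,\BIAS(w),\,\VAR(w)\big).
\end{equation}
For a given target, $\VAR(w)$ depends only on $(w,\gamma_0)$ and $\BIAS(w)$ only on $(w,\gamma_0,\rho)$. The next theorem is our main result.

\begin{theorem}\label{theo2}
Let $\gamma_0>-1/2$, fix one of the three targets, and let $w$ be any profile that is not a POT profile. There is a unique $s=s(w,\gamma_0)>0$ such that $\VAR(w_s)=\VAR(w)$. For this $s$,
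\[
0<\BIAS(w_s)<\BIAS(w)\qquad\text{for every }\rho<0 .
\]
\end{theorem}

For the index we have
\begin{equation}\label{eq:pot}
\VAR(w_s)=\frac{(1+\gamma_0)^2}{s},\qquad
\BIAS(w_s)=\frac{(1+\gamma_0)\,s^{-\rho}}{(1-\rho)(1+\gamma_0-\rho)},
\end{equation}
so that $s(w,\gamma_0)=(1+\gamma_0)^2/\VAR(w)$. This involves no second order quantity and is easy to estimate. Let $\widetilde\gamma$ be Pickands' estimator computed from the $\lceil\sqrt k\,\rceil$ largest observations. Let $\widehat\jmath$ be the integer in $[\sqrt k,n]$ closest to $k\,s(w,\widetilde\gamma)$, and put $\widehat\jmath=\lceil k\rceil$ if this is undefined.

\begin{corollary}\label{cor}
Let $\widehat\gamma$ be the MLE for schemes whose profile $w$ is not a POT profile, for instance the BM estimator. Let $\widehat\gamma^{\,*}$ be the MLE based on the $\widehat\jmath$ largest observations. Whenever \eqref{eq:so} and \eqref{eq:growth} hold,
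\[
\lim_{n\to\infty}\bbP\big[\sqrt k\,|\widehat\gamma^{\,*}-\gamma_0|>x\big]\le
\lim_{n\to\infty}\bbP\big[\sqrt k\,|\widehat\gamma-\gamma_0|>x\big]\qquad\text{for all }x>0,
\]
and the inequality is strict if $\lambda\neq0$ and $\rho<0$.
\end{corollary}

\begin{remark}
Here POT is fitted with \eqref{eq:lik}, a censored GEV likelihood. For $-1<\rho<0$, condition \eqref{eq:so} is equivalent to the usual second order condition for exceedances \cite{DdHL03}, and \eqref{eq:pot} gives the known constants of the generalized Pareto MLE \cite{DFdH04}. In this range, that estimator of the index therefore dominates all other schemes as well. For $\rho<-1$, the generalized Pareto fit has in general an additional bias of order $1/m$, caused by replacing $-\log F$ with $1-F$. This is the source of the slower rate noted in \cite{BZ21}. The likelihood \eqref{eq:lik} does not make this replacement.
\end{remark}

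A common argument for BM is that it tolerates serial dependence. Let now $(X_i)$ be strictly stationary, let $F_\ell$ be the distribution function of $\max(X_1,\dots,X_\ell)$, and let $V_\ell=(-1/\log F_\ell)^{\leftarrow}$. We call \emph{envelope} any function
\[
\omega(t)=t^{-p_0}+t^{p_1},\qquad \max(0,-\gamma_0)<p_0<\tfrac12,\quad p_1>\max(\gamma_0,\beta).
\]
The second order condition on the maxima is that, for some constants $a_\ell>0$ and $b_\ell$, some envelope $\omega$ and some $\varepsilon>0$,
\begin{equation}\label{eq:somax}
\frac{V_\ell(1/t)-b_\ell}{a_\ell}=Q(t)+A(\ell)\big\{H_{\gamma_0,\rho}(1/t)+o(1)\,t^{-\gamma_0}\omega(t)\big\}
\end{equation}
as $\ell\to\infty$, uniformly in $0<t\le\ell^{\varepsilon}$. Here $A$ has constant sign and $|A|$ is regularly varying with index $\rho$. For i.i.d.\ data this follows from \eqref{eq:so}, as shown in the proof of Theorem~\ref{theo1}. It therefore also holds for moving maxima of such data over a window of fixed length, whose extremes come in clusters.

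Let $k$, $m$ and $J$ be integers and $0<s\le J$. Cut the series into $Jk$ blocks of length $\lfloor m/J\rfloor$. Keep the $\lceil sk\rceil$ largest of their maxima, censor the others at the smallest value kept, and fit a GEV distribution by maximum likelihood. Call the resulting estimator of the index $\widehat\gamma_{J,s}$. For $J=s=1$ this is the BM estimator. For large $J$ it is POT after declustering by short blocks.

\begin{theorem}\label{theo3}
Assume \eqref{eq:growth} and \eqref{eq:somax} with $\gamma_0>-1/2$ and $\rho<0$. Assume that the coefficients of absolute regularity of $(X_i)$ satisfy $k\,\beta_{\rm mix}(\lfloor\eta m\rfloor)\to0$ for every $\eta>0$. Then the MLE exists as in Theorem~\ref{theo1}, and $\widehat\gamma_{J,s}$ satisfies \eqref{eq:limit} with the profile
\[
w_{J,s}(t)=e^{-t/J}\,1\{t<-J\log(1-s/J)\}.
\]
There is $s>0$ such that, for all large $J$, both the asymptotic variance and the bias constant of $\widehat\gamma_{J,s}$ are strictly smaller than those of the BM estimator.
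\end{theorem}

\section{Theoretical comparisons: POT vs all other schemes}

The features seen in the plots of \cite{DF19} for BM and POT turn out to hold for every scheme and all parameter values. We consider the index, with $\rho<0$. By Lemma~\ref{lem:counting} below, a scheme selects $k(\int w+o_P(1))$ observations. We take $\int w=1$ and $w\ne w_1$, and compare $w$ with the POT profile $w_1$, which selects as many.

Every profile can be written as
\begin{equation}\label{eq:pi}
w(t)=\pi\big((t,\infty)\big)=\int w_s(t)\,\pi(ds)
\end{equation}
for a measure $\pi$ on $(0,\infty)$ of mass at most one. In the limit, therefore, every scheme is POT with a threshold that varies at random along the record. For BM, $\pi$ is the exponential law.

\subsubsection*{(i) Variances}
At a given number of selected observations, POT has the \emph{largest} variance of all schemes. Indeed, by Lemma~\ref{lem:formulas}, $1/\VAR(w)$ is the minimum of $\int f^2w$ over an affine space of functions $f$ that does not depend on $w$. So \eqref{eq:pot} and \eqref{eq:pi} give
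\[
\frac1{\VAR(w)}\ge\int\frac{\pi(ds)}{\VAR(w_s)}=\frac{\int s\,\pi(ds)}{(1+\gamma_0)^2}=\frac1{\VAR(w_1)} .
\]

\subsubsection*{(ii) Biases}
By (i), the number $s$ in Theorem~\ref{theo2} is at least one. Hence $\BIAS(w)>\BIAS(w_s)\ge\BIAS(w_1)$, and POT has strictly the \emph{smallest} bias of all schemes.

\subsubsection*{(iii) Optimal mean square errors and numbers of observations}
Retuning a scheme, for instance by changing the block length, replaces $w$ with $w(\cdot/c)$. By a change of variables in Lemma~\ref{lem:formulas},
\begin{equation}\label{eq:scaling}
\VAR\big(w(\cdot/c)\big)=\VAR(w)/c,\qquad \BIAS\big(w(\cdot/c)\big)=c^{\beta}\,\BIAS(w).
\end{equation}
For $\lambda\ne0$, minimize the asymptotic mean square error $\VAR+\lambda^2\BIAS^2$ over $c$. The ratio of the minimum for $w$ to the minimum for POT is $R(w)^{2\beta/(1+2\beta)}$, where
\[
R(w)=\frac{\VAR(w)}{\VAR(w_1)}\Big(\frac{\BIAS(w)}{\BIAS(w_1)}\Big)^{1/\beta}.
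\]
Theorem~\ref{theo2} says that $R(w)>1$: the loss in (ii) always outweighs the gain in (i). If $A(y)\sim Cy^\rho$, then $R(w)$ is the factor by which the record must be lengthened for the scheme to match POT. The optimal $c$ is proportional to $(\VAR/\BIAS^2)^{1/(1+2\beta)}$, so by (i) and (ii) POT also selects more observations at its optimum than any other scheme.

As an example, take $\gamma_0=0$ and $\rho=-1$ (see Appendix~\ref{app:A}). The BM estimator has $\VAR=0.477$ and $\BIAS=0.70$. POT with $2.10$ peaks per block has the same variance and $\BIAS=0.52$. The factor $R$ equals $1.33$ for BM, $1.20$ for the two largest values per block and $1.11$ for the five largest.

\section{Main proofs}

Throughout, $D=t\,d/dt$, and $C$ denotes constants that may change from line to line.

\subsection{The counting process and the likelihood expansion}

Let $N_n$ be the measure with mass $\delta_i/k$ at each $t_i$, and let $P_n$ be the empirical distribution of the $t_i$. For $j=1,2$, let $\mathcal C_j$ be the set of continuous functions $f$ on $(0,\infty)$ with $|f|\le C\omega^j$ for some envelope $\omega$. Write $\bar f(t)=\int_0^tf$, which is finite because $\omega^2$ is integrable at $0$.

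\begin{lemma}\label{lem:counting}
Schemes with profile $w$ have the following properties.
\begin{enumerate}
\item[{\rm(P1)}] For every $\varepsilon>0$, all $t_i$ lie in $[k^{-1-\varepsilon},k^\varepsilon]$ with probability tending to one.
\item[{\rm(P2)}] For $f\in\mathcal C_2$, both $\int f\,dN_n$ and $\int\bar f\,dP_n$ tend in probability to $\int fw\,dt$.
\item[{\rm(P3)}] For $f\in\mathcal C_1$, $\ \sqrt k\big(\int f\,dN_n-\int\bar f\,dP_n\big)\dto\cN\big(0,\int f^2w\,dt\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(P1) is part of \eqref{eq:tails}. By Fubini's theorem, $\int\bar f\,dP_n=\int fY_n\,dt$. Since $0\le Y_n\le1$, dominated convergence on bounded intervals and the moment bound in \eqref{eq:tails} give $\int\omega^2\,\bbE|Y_n-w|\,dt\to0$. This proves the second half of (P2).

Each $mE_i$ has hazard rate $1/m$, and the $\tau_i$ are stopping times. Hence
\[
M_n(t)=kN_n((0,t])-k\int_0^tY_n(v)\,dv
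\]
is a martingale with unit jumps and predictable variation $k\int_0^tY_n$. Moreover $\int f\,dN_n-\int\bar f\,dP_n=k^{-1}\int f\,dM_n$.

Split the last integral over $T=[\eta,1/\eta]$ and its complement. For $f\in\mathcal C_2$, the first part of $k^{-1}\int f\,dM_n$ has variance $O(1/k)$. The second has $L^1$ norm at most $2\int_{T^c}|f|\,\bbE Y_n$, whose upper limit in $n$ tends to $0$ with $\eta$. This proves (P2). For $f\in\mathcal C_1$, Rebolledo's theorem \cite[Theorem II.5.1]{ABGK93} applies to $k^{-1/2}\int_Tf\,dM_n$, since its jumps are $O(k^{-1/2})$ and its predictable variation converges. The remainder has variance $\int_{T^c}f^2\,\bbE Y_n$, which is small in the same sense. This proves (P3).
\end{proof}

The next result uses only (P1)--(P3). It needs neither independence nor $m\to\infty$.

\begin{proposition}\label{prop:exp}
Assume {\rm(P1)--(P3)}, with $k\to\infty$. Assume that $Z_i=b_m+a_mQ_n(t_i)$, where, for some envelope $\omega$ and some $\varepsilon>0$,
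\begin{equation}\label{eq:Qn}
\sqrt k\;t^{\gamma_0}\big(Q_n(t)-Q(t)\big)=\lambda h(t)+o(1)\,\omega(t),\qquad h(t):=t^{\gamma_0}H_{\gamma_0,\rho}(1/t),
\end{equation}
uniformly in $0<t\le k^\varepsilon$. Then the conclusion of Theorem~\ref{theo1} holds.
\end{proposition}

\begin{proof}
By equivariance we may take $a_m=1$ and $b_m=0$. The function $h$ is a combination of $1$, $t^{\gamma_0}$ and $t^\beta$, with logarithmic factors when exponents coincide. So $|h|+|Dh|\le C\omega$. Since $p_0<1/2$, (P1) gives a $\delta>0$ such that, with probability tending to one, $t_i\le k^\varepsilon$ and $\omega(t_i)\le k^{1/2-2\delta}$ for all $i$. We work on this event.

We have $1+\gamma_0Q_n(t)=t^{-\gamma_0}\{1+\gamma_0t^{\gamma_0}(Q_n(t)-Q(t))\}$. So \eqref{eq:Qn} shows that $Z_i=Q(s_i)$ with
\begin{equation}\label{eq:si}
\log(s_i/t_i)=-k^{-1/2}\{\lambda h(t_i)+o(1)\,\omega(t_i)\}=O(k^{-2\delta}),
\end{equation}
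uniformly in $i$. Put $\Lambda_\theta(t)=z(\theta,Q(t))$. Its derivative in $t$ is $\Lambda_\theta'=\sigma^{-1}\Lambda_\theta^{1+\gamma}t^{-1-\gamma_0}$. Up to a term free of $\theta$, therefore,
\[
\frac{L(\theta)}k=\frac1k\sum_i\delta_i\log\Lambda_\theta'(s_i)-\frac1n\sum_i\Lambda_\theta(s_i).
\]
Differentiating the identity $\mu+\sigma(\Lambda_\theta^{-\gamma}-1)/\gamma=Q$ shows that, at $\theta_0$,
\[
\Lambda'=1,\qquad\nabla\Lambda=\bar\phi,\qquad\nabla\log\Lambda'=\phi,\qquad\nabla^2\log\Lambda'=\nabla^2\Lambda'-\phi\phi^T .
\]
By (P2), $T_n:=\int\omega^2\,dN_n+\int t\,\omega^2\,dP_n=O_P(1)$.

\emph{The Hessian.} On the ball $\|\theta-\theta_0\|\le k^{\delta-1/2}$ we have $\|\theta-\theta_0\|\,\omega(s_i)\le Ck^{-\delta}$. By Lemma~\ref{lem:bounds}, $L$ is defined and smooth on this ball. By the same lemma, replacing $\theta$ with $\theta_0$ and $s_i$ with $t_i$ changes $k^{-1}\nabla^2L(\theta)$ by at most $Ck^{-\delta}T_n$. Then (P2) gives, uniformly on the ball,
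\begin{equation}\label{eq:hess}
k^{-1}\nabla^2L(\theta)=\int(\nabla^2\Lambda'-\phi\phi^T)\,w\,dt-\int\nabla^2\Lambda'\,w\,dt+o_P(1)=-I_w+o_P(1).
\end{equation}
The components of $\phi$ are linearly independent on every interval, by \eqref{eq:phi} below. So $I_w$ is positive definite.

\emph{The score.} Expand $\phi(s_i)$ and $\bar\phi(s_i)$ to first order in $\log(s_i/t_i)$. By \eqref{eq:si} and Lemma~\ref{lem:bounds},
\[
\frac{\nabla L(\theta_0)}{\sqrt k}=\sqrt k\Big(\int\phi\,dN_n-\int\bar\phi\,dP_n\Big)
-\lambda\int th\phi'\,dN_n+\lambda\int th\phi\,dP_n+o(1)\,T_n .
\]
By (P3) and the Cram\'er--Wold device, the first term tends to $\cN(0,I_w)$. By (P2), the next two tend together to $\lambda\int\{(th\phi)'-th\phi'\}\,w\,dt$. This equals $\lambda B_w$, because $(th)'=g$.

By \eqref{eq:hess}, with probability tending to one $L$ is strictly concave on the ball, and is smaller on its boundary than at $\theta_0$. It then has exactly one critical point $\widehat\theta$ in the ball, which is its maximizer there. Finally \eqref{eq:hess} gives $\sqrt k(\widehat\theta-\theta_0)=I_w^{-1}k^{-1/2}\nabla L(\theta_0)+o_P(1)$.
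\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo1}]
We use the uniform form of \eqref{eq:so}; see \cite[Theorem 2.3.6]{dHF06} and \cite[Lemma 4.2]{FdH15}. There are functions $a_0=a\,(1+o(A))$ and $A_0\sim A$ such that, for every $\eta>0$ and for $y$ and $yx$ large enough,
\begin{equation}\label{eq:uniform}
\Big|\frac1{A_0(y)}\Big(\frac{V(yx)-V(y)}{a_0(y)}-\frac{x^{\gamma_0}-1}{\gamma_0}\Big)-H_{\gamma_0,\rho}(x)\Big|
\le\eta\,x^{\gamma_0+\rho}\max(x^\eta,x^{-\eta}).
\end{equation}
Returning to $a$ and $A$ adds an error $o(1)\{|Q(1/x)|+|H_{\gamma_0,\rho}(x)|\}$. As $V_\ell(x)=V(\ell x)$, this proves \eqref{eq:somax} for any $\varepsilon<1$. Since $\sqrt kA(m)$ is bounded and $|A|$ is regularly varying, $k$ is at most a power of $m$. Hence \eqref{eq:Qn} holds for $Q_n(t)=(V(m/t)-b_m)/a_m$ and small $\varepsilon$. Now apply Lemma~\ref{lem:counting} and Proposition~\ref{prop:exp}.
\end{proof}

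\subsection{Variance and bias as inner products}

All exponents below are larger than $-1/2$, and may be repeated. Write $t^{[c_1,\dots,c_j]}$ for the divided difference of $c\mapsto t^c$ at $c_1,\dots,c_j$. It is positive for $t>1$, and
\begin{equation}\label{eq:dd}
(D-c_j)\,t^{[c_1,\dots,c_j]}=t^{[c_1,\dots,c_{j-1}]} .
\end{equation}
The \emph{M\"untz space} with exponents $c_1,\dots,c_j$ is the kernel of $\prod_i(D-c_i)$. It has dimension $j$ and is stable under $D$. By Rolle's theorem, each of its nonzero elements has at most $j-1$ zeros in $(0,\infty)$, counted with multiplicity.

Fix exponents $\nu_1,\dots,\nu_d$, with $d\ge1$. Let $\cE$ be their M\"untz space and put $u_c=t^{[\nu_1,\dots,\nu_d,c]}$. For a profile $w$, write $\langle f_1,f_2\rangle=\int f_1f_2\,w\,dt$. Let $\psi_c$ be the \emph{residual} of $u_c$, that is, the element of $u_c+\cE$ orthogonal to $\cE$. Define
\[
K_w(\alpha,c)=\langle\psi_\alpha,\psi_c\rangle=\langle\psi_\alpha,u_c\rangle .
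\]
For POT profiles, Appendix~\ref{app:A} gives
\begin{equation}\label{eq:muntz}
K_{w_s}(\alpha,c)=\frac{s^{1+\alpha+c}}{(1+\alpha+c)\,\Pi(\alpha)\,\Pi(c)},\qquad\Pi(c)=\prod_{i=1}^d(1+c+\nu_i).
\end{equation}

\begin{lemma}\label{lem:formulas}
The convergence \eqref{eq:limit} holds with the following constants.
\begin{enumerate}
\item[{\rm(a)}] For the index, and for extreme quantiles when $\gamma_0\ge0$, take $(\nu_1,\nu_2)=(0,\gamma_0)$ and $\alpha=0$. Then
\[
\VAR(w)=\frac1{K_w(\alpha,\alpha)},\qquad\BIAS(w)=(1+\beta)\,\frac{K_w(\alpha,\beta)}{K_w(\alpha,\alpha)} .
\]
\item[{\rm(b)}] For extreme quantiles and the endpoint when $\gamma_0<0$, take $(\nu_1,\nu_2)=(0,0)$ and $\alpha=\gamma_0$. Then
\[
\VAR(w)=\frac1{(1+\gamma_0)^2K_w(\alpha,\alpha)},\qquad
\BIAS(w)=\frac{\beta(1+\beta)}{(\beta-\gamma_0)(1+\gamma_0)}\,\frac{K_w(\alpha,\beta)}{K_w(\alpha,\alpha)} .
\]
\end{enumerate}
\end{lemma}

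Formula \eqref{eq:pot} follows from (a) and \eqref{eq:muntz}.

\begin{proof}
We have $D(D-\gamma_0)h=t^\beta$ and $h(1)=h'(1)=0$, so $h=t^{[0,\gamma_0,\beta]}$. By \eqref{eq:dd},
\begin{equation}\label{eq:phi}
\begin{split}
g&=(1+\beta)\,t^{[0,\gamma_0,\beta]}+t^{[0,\gamma_0]},\\
\phi&=\big(t^{[0,\gamma_0,0]}+t^{[0,\gamma_0]},\ \ (1+\gamma_0)t^{\gamma_0},\ \ -t^{\gamma_0}-t^{[0,\gamma_0]}\big)^T .
\end{split}
\end{equation}
In both cases, the components of $\phi$ form a basis of $\cE+\mathbb Ru_\alpha$. Let $U$ be the Gaussian limit in Theorem~\ref{theo1}. The coefficient of $u_\alpha$ in $U^T\phi$ is $\xi=\langle U^T\phi,\psi_\alpha\rangle/K_w(\alpha,\alpha)$. Writing $\psi_\alpha=v^T\phi$, the numerator is $U^TI_wv$. Hence
\[
\xi\sim\cN\Big(\frac{\lambda\langle g,\psi_\alpha\rangle}{K_w(\alpha,\alpha)},\ \frac1{K_w(\alpha,\alpha)}\Big).
\]
In case (a), $\xi$ is the first coordinate of $U$, and $g\in(1+\beta)u_\beta+\cE$. This gives the result for the index.

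Now let $\rho<0$. For $x\ge2$, both $H_{\gamma_0,\rho}(x)$ and $x^{\gamma_0}$ are $O(Q(1/x))$. So \eqref{eq:uniform} gives
\[
\frac{V(mx_n)-b_m}{a_m}=Q(1/x_n)\{1+o(A(m))\}+A(m)H_{\gamma_0,\rho}(x_n),
\]
including for $x_n=\infty$ when $\gamma_0<0$. The derivative of $(x^\gamma-1)/\gamma$ in $\gamma$ is $H_{\gamma,0}(x)$.

If $\gamma_0\ge0$, then $1+Q(1/x_n)=o(H_{\gamma_0,0}(x_n))$. Also $H_{\gamma,0}(x_n)/H_{\gamma_0,0}(x_n)\to1$ whenever $\gamma-\gamma_0=O(k^{-1/2})$, because $\log x_n=o(\sqrt k)$. So $\Delta_n=\widehat\gamma-\gamma_0+o_P(k^{-1/2})$, which completes (a).

If $\gamma_0<0$, then $H_{\gamma_0,0}(\infty)=\gamma_0^{-2}$, and the delta method gives
\[
\sqrt k\,\Delta_n\dto\gamma_0^2\Big\{\big(H_{\gamma_0,0}(\infty),1,Q(0)\big)U-\lambda H_{\gamma_0,\rho}(\infty)\Big\}
=\gamma_0^2\lim_{t\to0}t^{-1-\gamma_0}\int_0^t(U^T\phi-\lambda g).
\]
This is $\gamma_0^2/(1+\gamma_0)$ times the coefficient of $t^{\gamma_0}$ in $U^T\phi-\lambda g$. In case (b), $u_c=(t^c-1-c\log t)/c^2$. By \eqref{eq:phi}, $g\in c_1u_\beta+c_2u_\alpha+\cE$ with $c_1=\beta(1+\beta)/(\beta-\gamma_0)$ and some $c_2$. The limit is therefore $(\xi-\lambda c_2)/(1+\gamma_0)$, which has the stated law.
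\end{proof}

\subsection{A sharp inequality for monotone weights}

\begin{proposition}\label{prop:ineq}
Let $d\in\{1,2\}$, $-1/2<\alpha<\beta$ and $\nu_1\le\beta$. If a profile $w$ and a number $s>0$ satisfy $K_w(\alpha,\alpha)=K_{w_s}(\alpha,\alpha)$, then
\[
K_w(\alpha,\beta)\ge K_{w_s}(\alpha,\beta),
\]
with equality only if $w=w_s$.
\end{proposition}

With no exponents $\nu_i$, this would be Lyapunov's inequality for the moments of the measure $\pi$ in \eqref{eq:pi}. The difficulty is that the residuals depend on $w$. We first record two facts about their zeros, valid for all $d\ge1$. Put $G(x)=x^{[\nu_1,\dots,\nu_d]}$ and, for $f\in u_\alpha+\cE$,
\[
S_{f,w}(t)=-\int_0^tG(v/t)\,f(v)\,w(v)\,dv .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|S_{f,w}(t)|\le\langle f,f\rangle^{1/2}\Big(\int_0^tG(v/t)^2w(v)\,dv\Big)^{1/2}\le C\langle f,f\rangle^{1/2}\sqrt t ,
\end{equation}
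with $C$ depending only on the $\nu_i$.

\begin{lemma}\label{lem:peano}
Let $w$ be a profile and $\psi=\psi_\alpha$. Then $\psi$ has exactly $d$ zeros, all simple, and is positive after the last one. The function $S=S_{\psi,w}$ is non-negative, and
\begin{equation}\label{eq:peano}
K_w(\alpha,c)=\int_0^\infty t^c\,S(t)\,\frac{dt}t\qquad\text{for all }c>-1/2 .
\end{equation}
\end{lemma}

\begin{proof}
A nonzero M\"untz polynomial orthogonal to $\cE$ changes sign at least $d$ times inside the interval $\{w>0\}$. Otherwise it would have $j<d$ sign changes there. Some element of the M\"untz space of $\nu_1,\dots,\nu_{j+1}$ changes sign at exactly these points, and the two functions would not be orthogonal. Since $\psi$ has at most $d$ zeros with multiplicity, it has exactly $d$, all simple and inside $\{w>0\}$.

For $1\le j\le d$, put $S_j(t)=\int_t^\infty(v/t)^{[\nu_1,\dots,\nu_j]}\psi(v)w(v)\,dv$, and put $S_0=t\psi w$. By orthogonality, $\int_t^\infty$ may be replaced with $-\int_0^t$. So $S_d=S$, and $S_j(t)=O(\sqrt t)$ as in \eqref{eq:CS}. The function $t^{\nu_j}S_j$ thus tends to $0$ at $0$. It tends to $0$ at $\infty$ because $w$ has all moments. By \eqref{eq:dd}, $D(t^{\nu_j}S_j)=-t^{\nu_j}S_{j-1}$ almost everywhere. Hence $S_{j-1}$ has at least one more sign change than $S_j$. As $S_0$ has $d$ sign changes, $S$ has none.

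Since $\prod_i(D-\nu_i)u_c=t^c$, variation of constants shows that $u_c(v)-\int_1^vG(v/t)\,t^c\,dt/t$ belongs to $\cE$. Integrating against $\psi w$ and using Fubini's theorem gives \eqref{eq:peano}. Taking $c=\alpha$ shows that $S\ge0$. At the last zero of $\psi$, $S_d$ is nonzero and has the sign that $\psi$ takes afterwards, because $G>0$ on $(1,\infty)$. So this sign is positive.
\end{proof}

\begin{lemma}\label{lem:wronski}
If $\alpha<\beta$, then $\psi_\alpha'(z)\,\psi_\beta(z)<0$ at every zero $z$ of $\psi_\alpha$.
\end{lemma}

\begin{proof}
Let $\psi=\psi_\alpha$ and $f=\psi_\beta-\psi\,K_w(\alpha,\beta)/K_w(\alpha,\alpha)$. Then $f/(\beta-\alpha)$ is the residual of $t^{[\nu_1,\dots,\nu_d,\alpha,\beta]}$ for the exponents $\nu_1,\dots,\nu_d,\alpha$. By Lemma~\ref{lem:peano}, $f$ has exactly $d+1$ zeros, all simple, and is positive after the last one.

The Wronskian $W=f'\psi-f\psi'$ never vanishes. Otherwise some nontrivial combination of $f$ and $\psi$ would have a multiple zero. Being orthogonal to $\cE$, it would also have $d$ sign changes, hence at least $d+2$ zeros with multiplicity. This is impossible in a M\"untz space of dimension $d+2$.

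It follows that $\psi$ changes sign between any two consecutive zeros of $f$, and this accounts for all $d$ zeros of $\psi$. At the last zero of $f$ we therefore have $\psi>0$ and $f'>0$. So $W>0$ everywhere. At a zero $z$ of $\psi$, $W(z)=-\psi_\beta(z)\psi'(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ineq}]
Put $\kappa=s^{\beta-\alpha}\Pi(\alpha)/\Pi(\beta)$ and, for any profile $w$,
\[
\cJ(w)=K_w(\alpha,\beta)-\kappa K_w(\alpha,\alpha).
\]
By \eqref{eq:muntz}, the function $x\mapsto\cJ(w_x)$ has its unique minimum at $x=s$, and this minimum is negative. Let $\cJ_*<0$ be the infimum of $\cJ$ over all profiles. We show that every minimizer is a POT profile (Step 1), and that a minimizer exists (Steps 2 and 3). Then $w_s$ is the unique minimizer, and the proposition follows.

\medskip\noindent\emph{Step 1: every minimizer is a POT profile.}
Let $w$ be a minimizer, with measure $\pi$ as in \eqref{eq:pi}. Put
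\[
\psi=\psi_\alpha,\qquad q=\psi_\beta-\kappa\psi_\alpha,\qquad\Phi(x)=\int_0^x\psi q\,dt,
\]
so that $\cJ_*=\langle\psi,q\rangle=\int\Phi\,d\pi$. Differentiate $\cJ((1-\varepsilon)w+\varepsilon w_x)$ at $\varepsilon=0$. The derivatives of the residuals lie in $\cE$, so they do not contribute. We obtain
\[
0\le\int\psi q\,(w_x-w)\,dt=\Phi(x)-\cJ_*\qquad\text{for all }x>0 .
\]
Since $\cJ_*<0$ and $\pi$ has mass at most one, $\pi$ is a probability measure carried by the global minimizers of $\Phi$.

At such a point $\psi q=0$. At a zero $z$ of $\psi$, Lemma~\ref{lem:wronski} gives $\Phi''(z)=\psi'(z)\psi_\beta(z)<0$, so $z$ is not a minimizer. Therefore
\begin{equation}\label{eq:qzero}
q=0\qquad\pi\text{-almost everywhere}.
\end{equation}
Let $f\in\cE$. The function $tqf$ vanishes at $0$, so \eqref{eq:pi} and \eqref{eq:qzero} give
\[
0=\int x\,q(x)f(x)\,\pi(dx)=\int(tqf)'\,w\,dt=\langle Dq,f\rangle+\langle q,f+Df\rangle=\langle Dq,f\rangle .
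\]
Thus $(D-\beta)q$ is orthogonal to $\cE$. By \eqref{eq:dd}, it also belongs to $\kappa(\beta-\alpha)u_\alpha+\cE$. It is therefore a multiple of the residual:
\[
(D-\beta)q=\kappa(\beta-\alpha)\,\psi .
\]
Multiply by $q$ and integrate by parts to obtain
\[
\kappa(\beta-\alpha)\,\Phi(x)=\tfrac12\,x\,q(x)^2-\big(\beta+\tfrac12\big)\int_0^xq^2\,dt .
\]
So $\Phi$ is strictly decreasing along the zeros of $q$. By \eqref{eq:qzero}, $\pi$ is a Dirac mass.

\medskip\noindent\emph{Step 2: a minimizer exists if all $\nu_i\le\beta$.}
The value $\cJ(w)$ depends on $\pi$ only through the entries of a Gram matrix. These are finitely many integrals of the form $\int(\int_0^xf_1f_2)\,\pi(dx)$. By Carath\'eodory's theorem, they and the mass of $\pi$ can be matched by a measure with a bounded number of atoms. Take a minimizing sequence $w^{(j)}$ of such profiles. Along a subsequence, the masses of the atoms converge, and their positions converge in $[0,\infty]$. Then $w^{(j)}\to w$ almost everywhere, where $w$ is a non-increasing step function with finitely many steps.

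Let $\psi^{(j)}$, $S^{(j)}$ and $K^{(j)}=K_{w^{(j)}}(\alpha,\alpha)$ be the objects attached to $w^{(j)}$. Choose $T$ such that $t^\beta\ge(1+\kappa)t^\alpha$ for $t\ge T$. By Lemma~\ref{lem:peano} and \eqref{eq:CS},
\begin{equation}\label{eq:coercive}
\cJ(w^{(j)})=\int_0^\infty(t^\beta-\kappa t^\alpha)S^{(j)}\frac{dt}t
\ge K^{(j)}-(1+\kappa)\int_0^Tt^\alpha S^{(j)}\frac{dt}t\ge K^{(j)}-C\sqrt{K^{(j)}} .
\end{equation}
So $K^{(j)}$ is bounded, $\cJ_*$ is finite, and $0\le S^{(j)}(t)\le C\sqrt t$.

If $w$ were zero, the first bound in \eqref{eq:CS} would give $S^{(j)}\to0$ pointwise, and \eqref{eq:coercive} would give $\cJ_*\ge0$. So the $w^{(j)}$ are eventually bounded below on some interval, and the $\psi^{(j)}$ are bounded in the finite-dimensional affine space $u_\alpha+\cE$. Along a subsequence, $\psi^{(j)}\to f\in u_\alpha+\cE$. By Fatou's lemma $\int f^2w<\infty$. As all exponents exceed $-1/2$, $f^2$ is not integrable at infinity. Hence $w$ has bounded support and is a profile. Moreover $S^{(j)}\to S_{f,w}\ge0$ pointwise, and Fatou's lemma gives
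\begin{equation}\label{eq:fatou}
\int_0^\infty(t^\beta-\kappa t^\alpha)\,S_{f,w}(t)\,\frac{dt}t\le\cJ_* .
\end{equation}
It remains to show that $f$ is orthogonal to $\cE$ for the weight $w$, since the left-hand side is then $\cJ(w)$.

Put $M(c)=\langle f,t^c\rangle$. Beyond the support of $w$, $S_{f,w}(t)$ equals $-M(\nu_1)t^{-\nu_1}$ if $d=1$. If $d=2$, it equals
\begin{equation}\label{eq:tail}
\frac{M(\nu_1)\,t^{-\nu_1}-M(\nu_2)\,t^{-\nu_2}}{\nu_2-\nu_1},
\end{equation}
to be read as $t^{-\nu_1}\{M(\nu_1)\log t-M'(\nu_1)\}$ when $\nu_1=\nu_2$. By \eqref{eq:fatou}, $t^{\beta-1}S_{f,w}$ is integrable at infinity. If all $\nu_i\le\beta$, all these coefficients must vanish, which means that $f\perp\cE$. The proposition is now proved in this case, and in particular for $d=1$.

\medskip\noindent\emph{Step 3: a minimizer exists if $d=2$ and $\nu:=\nu_2>\beta$.}
Here a vanishing mass escaping to infinity could act as a constraint on the coefficient of $t^\nu$. We show that this never pays.

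With $f$ and $w$ as in Step 2, integrability and positivity in \eqref{eq:tail} give $M(\nu_1)=0$ and $M(\nu)\le0$. The coefficient of $t^\nu$ in $f$ is non-negative, because $t^\nu$ is the dominant term at infinity and each $\psi^{(j)}$ is eventually positive.

Mark with a tilde the objects defined from $w$ and the single exponent $\nu_1$. Since $u_\alpha=(\tilde u_\nu-\tilde u_\alpha)/(\nu-\alpha)$, the elements of $u_\alpha+\cE$ orthogonal to $t^{\nu_1}$ are
\[
f_\eta=-\frac{\tilde\psi_\alpha}{\nu-\alpha}+\eta\,\tilde\psi_\nu,\qquad\eta\in\mathbb R .
\]
The coefficient of $t^\nu$ in $f_\eta$ has the sign of $\eta$. The product $\langle f_\eta,t^\nu\rangle$ increases strictly with $\eta$ and vanishes when $f_\eta=\psi_\alpha$. Hence $f=x\psi_\alpha+(1-x)f_0$ for some $x\in[0,1]$.

We have $G(v)=(v^\nu-v^{\nu_1})/(\nu-\nu_1)$. For $c\in\{\alpha,\beta\}$, use \eqref{eq:peano} with $d=1$ for the term in $v^{\nu_1}$, and Fubini's theorem for the term in $v^\nu$. This gives
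\[
\int_0^\infty t^cS_{f_0,w}\frac{dt}t
=\frac1{(\nu-\alpha)(\nu-\nu_1)}\Big\{\tilde K_w(\alpha,c)+\frac{\langle\tilde\psi_\alpha,t^c\rangle}{\nu-c}\Big\}
=\frac{\tilde K_w(\alpha,c)}{(\nu-\alpha)(\nu-c)},
\]
where we used $\langle\tilde\psi_\alpha,t^c\rangle=(c-\nu_1)\tilde K_w(\alpha,c)$. As $S_{f,w}$ is linear in $f$, \eqref{eq:fatou} becomes
\begin{equation}\label{eq:mix}
x\,\cJ(w)+(1-x)\,\tilde\cJ(w)\le\cJ_*,\qquad
\tilde\cJ(w):=\frac{\tilde K_w(\alpha,\beta)}{(\nu-\alpha)(\nu-\beta)}-\kappa\frac{\tilde K_w(\alpha,\alpha)}{(\nu-\alpha)^2}.
\end{equation}

We claim that $\tilde\cJ(w)>\cJ_*$. Choose $y$ with $\tilde K_{w_y}(\alpha,\alpha)=\tilde K_w(\alpha,\alpha)$. The case $d=1$ and \eqref{eq:muntz} give
\[
\tilde\cJ(w)\ge\tilde\cJ(w_y)=\chi(\alpha)\chi(\beta)K_{w_y}(\alpha,\beta)-\kappa\,\chi(\alpha)^2K_{w_y}(\alpha,\alpha),\qquad
\chi(c)=\frac{1+c+\nu}{\nu-c}.
\]
Now $\log\chi(c)=2\operatorname{artanh}\{(1+2c)/(1+2\nu)\}$, and $\operatorname{artanh}(v)/v$ increases strictly on $(0,1)$. So $\chi(\beta)>\chi(\alpha)^{(1+2\beta)/(1+2\alpha)}$. With $y'=y\,\chi(\alpha)^{2/(1+2\alpha)}$, formula \eqref{eq:muntz} then gives $\tilde\cJ(w_y)>\cJ(w_{y'})\ge\cJ_*$. This proves the claim.

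Since also $\cJ(w)\ge\cJ_*$, \eqref{eq:mix} forces $x=1$ and $\cJ(w)=\cJ_*$.
\end{proof}

\begin{remark}
Monotonicity of $w$ cannot be dropped. For $w=w_s$, Lemma~\ref{lem:wronski} shows that $\psi q>0$ just to the left of each zero of $\psi$. Lowering $w_s$ slightly there takes $\cJ$ below $\cJ_*$, and so gives a weight with values in $[0,1]$ that violates the inequality. The optimality of POT thus depends on the fact that a discarded observation is never taken up again at a lower level.
\end{remark}

\subsection{Proofs of Theorem~\ref{theo2}, Corollary~\ref{cor} and Theorem~\ref{theo3}}

\begin{proof}[Proof of Theorem~\ref{theo2}]
In both cases of Lemma~\ref{lem:formulas} we have $d=2$, $\nu_1=0<\beta$ and $-1/2<\alpha\le0<\beta$. The equation $\VAR(w_s)=\VAR(w)$ means $K_{w_s}(\alpha,\alpha)=K_w(\alpha,\alpha)$. By \eqref{eq:muntz} it has a unique solution $s$, which does not depend on $\beta$. Proposition~\ref{prop:ineq} gives $K_w(\alpha,\beta)>K_{w_s}(\alpha,\beta)>0$, and Lemma~\ref{lem:formulas} turns this into the inequality between the biases.
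\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Pickands' estimator is consistent \cite[Theorem 3.3.1]{dHF06} and $s(w,\cdot)$ is continuous. So $\widehat\jmath/k\to s=s(w,\gamma_0)$ in probability. We may replace $\widehat\jmath$ with $\min(\widehat\jmath,\lceil2sk\rceil)$, which changes it with vanishing probability. The integer $\widehat\jmath$ is determined by the $\lceil\sqrt k\,\rceil$ largest observations, and is at least $\lceil\sqrt k\,\rceil$. So $E_{\widehat\jmath:n}$ is a stopping time, and it defines schemes with profile $w_s$.

The two estimators thus have normal limits with the same variance. If $\rho=0$, both bias constants equal one, by Lemma~\ref{lem:formulas}. If $\rho<0$, Theorem~\ref{theo2} applies. It remains to note that, at fixed variance, the probability that a normal variable lies outside $[-x,x]$ increases strictly with the absolute value of its mean.
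\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo3}]
Let $\ell=\lfloor m/J\rfloor$ and $k'=Jk$. Write the block maxima as $M_i=V_\ell(1/E_i)$, $i\le k'$, with each $E_i$ standard exponential, using independent randomization at the atoms of $F_\ell$. The likelihood is \eqref{eq:lik} with $(n,m,k)$ replaced by $(k',1,k')$, and with $t_i=E_i\wedge\tau$, where $\tau=E_{\lceil sk\rceil:k'}$. If $s=J$ we may take $\tau=\infty$.

As $k$ is at most a power of $m$, \eqref{eq:somax} gives \eqref{eq:Qn} with $\lambda$ replaced by $\lim\sqrt{k'}A(\ell)=\lambda J^{1/2+\beta}$. We check (P1)--(P3) for the profile $e^{-t}1\{t<\tau_0\}$, where $\tau_0=-\log(1-s/J)$. We use a blocking argument similar to that of \cite{BS18a}, together with the fact \cite{E84} that $j$ blocks separated by gaps of length $\ell'$ are within total variation distance $j\beta_{\rm mix}(\ell')$ of independent blocks. In particular, the blocks of odd index may be treated as i.i.d., and so may those of even index.

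(P1) follows from a union bound. The law of large numbers for each parity gives $\tau\to\tau_0$ in probability. It also gives (P2), since for $f\ge0$ both quantities in (P2) are monotone in $\tau$.

For (P3), put $\xi_v(E)=f(E)1\{E\le v\}-\bar f(E\wedge v)$. This is a martingale in $v$ with variance $\int_0^vf^2e^{-t}dt$, and the quantity in (P3) is $k'^{-1/2}\sum_i\xi_\tau(E_i)$. By Doob's inequality for each parity, we may replace $\tau$ with $\tau_0$. By a variance bound for each parity and approximation in $L^2$, it then suffices to prove the central limit theorem, with the i.i.d.\ variance, for the centred sums of $\zeta(E_i)$, where $\zeta$ is continuous with compact support in $(0,\infty)$.

Choose $\ell'=o(\ell)$ with $k\beta_{\rm mix}(\ell')\to0$. Let $M_i'$ be the maximum of block $i$ without its last $\ell'$ terms. For $t>0$ and $u=b_\ell+a_\ell Q(t)$, we have $F_\ell(u)\to e^{-t}$. For each fixed $j$ we also have $F_\ell(u)\le F_{\ell'}(u)^j+o(1)$. Hence $F_{\ell'}(u)\to1$, and
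\[
\bbP[M_i\ne M_i']\le1-F_{\ell'}(u)+F_\ell(u)\to e^{-t}.
\]
As $t$ is arbitrary, this probability tends to $0$.

Put $\zeta_i'=\zeta\circ Q^{-1}((M_i'-b_\ell)/a_\ell)$, with $\zeta\circ Q^{-1}$ extended by zero. The differences $\zeta(E_i)-\zeta_i'$ are bounded and tend to $0$ in probability. So their centred sum is $o_P(\sqrt k)$, again by a variance bound for each parity. The $\zeta_i'$ may be treated as i.i.d., and they are bounded, so Lindeberg's theorem applies to them. This proves (P3).

Proposition~\ref{prop:exp} and \eqref{eq:scaling} with $c=J$ now give \eqref{eq:limit} with the profile $w_{J,s}$. By Theorem~\ref{theo2} and \eqref{eq:pot}, if $s$ is slightly larger than $s(w_{1,1},\gamma_0)$, then $w_s$ has strictly smaller $\VAR$ and $\BIAS$ than $w_{1,1}(t)=e^{-t}$. As $J\to\infty$, $w_{J,s}\to w_s$ almost everywhere, with uniformly bounded supports. So the same holds for $w_{J,s}$ when $J$ is large.
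\end{proof}

\appendix

\section{Formulas for POT and for the $r$ largest values}\label{app:A}

Formula \eqref{eq:muntz} is the classical computation for M\"untz--Legendre polynomials \cite{BEZ94}, and we recall its proof. By scaling and continuity we may take $s=1$ and distinct exponents. The function $c\mapsto\int_0^1\psi_\alpha t^c\,dt$ is rational and vanishes at infinity. It has zeros at the $\nu_i$, and at most simple poles at $-1-\alpha$ and the $-1-\nu_i$. It therefore equals
\[
\frac{C\prod_i(c-\nu_i)}{(1+\alpha+c)\,\Pi(c)} .
\]
Its residue at $-1-\alpha$ is the coefficient $\prod_i(\alpha-\nu_i)^{-1}$ of $t^\alpha$ in $\psi_\alpha$, which gives $C=1/\Pi(\alpha)$. Dividing by $\prod_i(c-\nu_i)$ yields \eqref{eq:muntz}.

For the $r$ largest values per block, all the inner products follow from
\[
\int_0^\infty t^cw(t)\,dt=\frac{\Gamma(r+1+c)}{(1+c)\,\Gamma(r)} .
\]
Under the density $w/r$, the cumulant of $\log t$ of order $j\ge2$ is $c_j=(-1)^j(j-1)!\,(1+\sum_{i>r}i^{-j})$. For $\gamma_0=0$ and $\rho=-1$ we have $u_0=\frac12\log^2t$ and $u_1=t-1-\log t$, so that
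\[
K_w(0,0)=\frac r4\Big(c_4+2c_2^2-\frac{c_3^2}{c_2}\Big),\qquad
K_w(0,1)=\frac r8\Big(1-r-(r+3)\frac{c_3}{c_2}\Big),
\]
and $R(w)=8K_w(0,1)/K_w(0,0)^2$. For $r=1,2,5$, the pair $(K_w(0,0),K_w(0,1))$ equals $(2.098,0.731)$, $(3.342,1.680)$ and $(6.631,6.104)$. These give the numbers in Section 3.

\section{Bounds for the derivatives}\label{app:B}

\begin{lemma}\label{lem:bounds}
Let $\omega$ be an envelope. There are $c,C>0$ such that, on the set where $\|\theta-\theta_0\|\,\omega(t)\le c$, the function $\Lambda_\theta(t)=z(\theta,Q(t))$ is defined and smooth, and
\[
\big\|\nabla^jD^l\log\Lambda_\theta'(t)\big\|\le C\omega(t)^j,\qquad
\big\|\nabla^jD^l\Lambda_\theta(t)\big\|\le C\,t\,\omega(t)^j,\qquad1\le j\le3,\quad0\le l\le2 .
\]
\end{lemma}

\begin{proof}
Put
\[
\xi(\theta,t)=t^\gamma\,\frac{Q(t)-\mu}{\sigma}-\frac{1-t^\gamma}{\gamma}.
\]
Then $\xi(\theta_0,t)=0$ and $1+\gamma\xi=t^\gamma\{1+\gamma(Q(t)-\mu)/\sigma\}$. We have
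\[
t^\gamma Q(t)=t^{\gamma-\gamma_0}\,\frac{1-t^{\gamma_0}}{\gamma_0},\qquad
\frac{1-t^\gamma}{\gamma}=-\log t\int_0^1t^{v\gamma}\,dv .
\]
So, for $\|\theta-\theta_0\|\le\eta$, each derivative of $\xi$ in $\theta$ and $\log t$ is bounded by a constant times a power of $1+|\log t|$ times $\max(1,t^{\gamma_0})\max(t^\eta,t^{-\eta})$. For small $\eta$ this is at most $C\omega(t)$. In particular $|D^l\xi|\le C\|\theta-\theta_0\|\,\omega(t)\le Cc$.

For small $c$ it follows that $|\gamma\xi|\le1/2$. Hence $\Lambda_\theta(t)$ is defined, and
\[
\Lambda_\theta=te^{y},\qquad\log\Lambda_\theta'=(\gamma-\gamma_0)\log t+(1+\gamma)y-\log\sigma,\qquad
y=-\int_0^\xi\frac{dv}{1+\gamma v}.
\]
On this range, $y$ is a smooth function of $(\gamma,\xi)$ with bounded derivatives. In the chain rule, each derivative in $\theta$ contributes at most a factor $C\omega$, and each $D$ at most a factor $C$. As $\omega\ge1$ and $|\log t|\le C\omega(t)$, the bounds follow.
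\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGK93}
P.K. Andersen, \O. Borgan, R.D. Gill and N. Keiding.
\newblock {\em Statistical Models Based on Counting Processes}.
\newblock Springer, New York, 1993.

\bibitem{BD26}
L.R. Belzile and A.C. Davison.
\newblock How long should a block be?
\newblock Preprint arXiv:2605.12760, 2026.

\bibitem{BEZ94}
P. Borwein, T. Erd\'elyi and J. Zhang.
\newblock M\"untz systems and orthogonal M\"untz--Legendre polynomials.
\newblock {\em Trans. Amer. Math. Soc.}, 342:523--542, 1994.

\bibitem{BH25}
A. B\"ucher and E. Haufs.
\newblock Extreme value analysis based on blockwise top-two order statistics.
\newblock Preprint arXiv:2502.15036, 2025.

\bibitem{BS18a}
A. B\"ucher and J. Segers.
\newblock Maximum likelihood estimation for the Fr\'echet distribution based on block maxima extracted from a time series.
\newblock {\em Bernoulli}, 24:1427--1462, 2018.

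\bibitem{BS18b}
A. B\"ucher and J. Segers.
\newblock Inference for heavy tailed stationary time series based on sliding blocks.
\newblock {\em Electron. J. Stat.}, 12:1098--1125, 2018.

\bibitem{BZ21}
A. B\"ucher and C. Zhou.
\newblock A horse race between the block maxima method and the peak-over-threshold approach.
\newblock {\em Statist. Sci.}, 36:360--378, 2021.

\bibitem{CDM85}
S. Cs\"org\H{o}, P. Deheuvels and D. Mason.
\newblock Kernel estimates of the tail index of a distribution.
\newblock {\em Ann. Statist.}, 13:1050--1077, 1985.

\bibitem{C73}
C. Cunnane.
\newblock A particular comparison of annual maxima and partial duration series methods of flood frequency prediction.
\newblock {\em J. Hydrology}, 18:257--271, 1973.

\bibitem{dHF06}
L. de Haan and A. Ferreira.
\newblock {\em Extreme Value Theory: An Introduction}.
\newblock Springer, New York, 2006.

\bibitem{DF19}
C. Dombry and A. Ferreira.
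\newblock Maximum likelihood estimators based on the block maxima method.
\newblock {\em Bernoulli}, 25:1690--1723, 2019. arXiv:1705.00465.

\bibitem{D01}
H. Drees.
\newblock Minimax risk bounds in extreme value theory.
\newblock {\em Ann. Statist.}, 29:266--294, 2001.

\bibitem{DdHL03}
H. Drees, L. de Haan and D. Li.
\newblock On large deviation for extremes.
\newblock {\em Statist. Probab. Lett.}, 64:51--62, 2003.

\bibitem{DFdH04}
H. Drees, A. Ferreira and L. de Haan.
\newblock On maximum likelihood estimation of the extreme value index.
\newblock {\em Ann. Appl. Probab.}, 14:1179--1201, 2004.

\bibitem{E84}
E. Eberlein.
\newblock Weak convergence of partial sums of absolutely regular sequences.
\newblock {\em Statist. Probab. Lett.}, 2:291--293, 1984.

\bibitem{EJ90}
B. Efron and I.M. Johnstone.
\newblock Fisher's information in terms of the hazard rate.
\newblock {\em Ann. Statist.}, 18:38--62, 1990.

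\bibitem{FdH15}
A. Ferreira and L. de Haan.
\newblock On the block maxima method in extreme value theory: PWM estimators.
\newblock {\em Ann. Statist.}, 43:276--298, 2015.

\bibitem{G58}
E.J. Gumbel.
\newblock {\em Statistics of Extremes}.
\newblock Columbia University Press, New York, 1958.

\bibitem{KS66}
S. Karlin and W.J. Studden.
\newblock {\em Tchebycheff Systems: With Applications in Analysis and Statistics}.
\newblock Interscience, New York, 1966.

\bibitem{OZ20}
J. Oorschot and C. Zhou.
\newblock All block maxima method for estimating the extreme value index.
\newblock Preprint arXiv:2010.15950, 2020.

\bibitem{P75}
J. Pickands III.
\newblock Statistical inference using extreme order statistics.
\newblock {\em Ann. Statist.}, 3:119--131, 1975.

\bibitem{PW83}
P. Prescott and A.T. Walden.
\newblock Maximum likelihood estimation of the parameters of the three-parameter generalized extreme-value distribution from censored samples.
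\newblock {\em J. Statist. Comput. Simul.}, 16:241--250, 1983.

\bibitem{S86}
R.L. Smith.
\newblock Extreme value theory based on the $r$ largest annual events.
\newblock {\em J. Hydrology}, 86:27--43, 1986.

\bibitem{S87}
R.L. Smith.
\newblock Estimating tails of probability distributions.
\newblock {\em Ann. Statist.}, 15:1174--1207, 1987.

\bibitem{W78}
I. Weissman.
\newblock Estimation of parameters and large quantiles based on the $k$ largest observations.
\newblock {\em J. Amer. Statist. Assoc.}, 73:812--815, 1978.

\end{thebibliography}
\end{document}
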